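\documentclass[twoside]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newenvironment{proof}{\noindent{\sc Proof.}\ }{\qed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{uda}{Example}[section]
\numberwithin{equation}{section}
\def\RR{{\mathbb R}}\def\FF{{\mathbb F}}\def\TT{{\mathbb T}}
\def\XX{{\mathbb X}}\def\YY{{\mathbb Y}}\def\KK{{\mathbb K}}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}
\def\A{{\mathcal A}}\def\C{{\mathcal C}}\def\G{{\mathcal G}}
\def\R{{\mathcal R}}\def\U{{\mathcal U}}\def\V{{\mathcal V}}
\def\W{{\mathcal W}}\def\X{{\mathcal X}}
\def\one{\mathbf{1}}
\def\wor{\mathsf{wor}}\def\opt{\mathsf{opt}}\def\err{\mathsf{err}}
\def\dg{\mathsf{deg}}\def\loss{\mathsf{loss}}
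\def\be{\begin{equation}}\def\ee{\end{equation}}

\title{The price of robust parameter selection for general shallow networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A parameter selector for shallow networks is robust if the coefficients and centers depend continuously on the target function. We determine how many neurons this requirement can cost: in the worst case, $N$ has to be replaced by $N^{2+o(1)}$.

For every H\"older continuous kernel on finite dimensional compact spaces, with a path connected space of centers, we construct a robust selector that approximates every function as well, up to a constant factor, as the best network with $N$ neurons and a given bound on the coefficients. It uses $N^2$ neurons, up to logarithms and a polynomial in the dimension. Hence robustness never turns a dimension independent rate into one that suffers from the curse of dimensionality.

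The exponent $2$ cannot be lowered. There is an infinitely differentiable kernel on the $Q$-dimensional torus whose networks approximate the classical class of smoothness $r$ at the rate $N^{-r/Q+o(1)}$, while the best robust rate is $N^{-r/(2Q)+o(1)}$. Both results hold in the uniform norm and in $L^2$. The lower bound is not detected by nonlinear widths. Its proof combines the Borsuk--Ulam theorem with a rigidity theorem for tensor powers of an error correcting code.
\end{abstract}

\section{Introduction}\label{intsect}

A shallow network is a linear combination $\sum_{j=1}^N a_jG(\circ,y_j)$ of sections of a kernel $G$. An approximation theorem for such networks may assert only that good parameters exist for each target $f$. It may also assert that they can be chosen as continuous functions of $f$, which is the weakest form of stability one can ask of a training procedure. Following Mhaskar \cite{Mh}, we call a continuous choice \emph{robust}.

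This distinction is the theme of \cite{Mh}. That paper obtains dimension independent bounds for general kernels by giving up robustness, and contrasts them with the much slower rates of known robust constructions. It also notes that the two kinds of approximation would agree if best approximations existed, were unique, and had continuous parameters. A basic question is left open:
\begin{quote}
\emph{If $N$ neurons achieve a given accuracy, how many are needed when the parameters have to be selected robustly?}
\end{quote}
The answer could conceivably be anything from a constant multiple of $N$ to a power of $N$ that grows with the dimension.

We show that for general kernels and general classes of targets the answer is $N^{2+o(1)}$. The only proviso is that the logarithms of the coefficients of the original networks be of size $N^{o(1)}$; without some bound on the coefficients no comparison is possible. In terms of rates, robustness costs at most half of the exponent, and there are smooth kernels for which it costs exactly half on every classical smoothness class.

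Section~\ref{techsect} makes the question precise and discusses earlier work and the main ideas. The theorems are stated in Section~\ref{mainsect}, and some consequences are drawn in Section~\ref{appsect}. Section~\ref{pfsect} contains the proofs.

\section{Technical introduction}\label{techsect}

Let $G:\XX\times\YY\to\RR$, and let $\X$ be a Banach space of functions on $\XX$ with norm $\|\cdot\|$. For $f\in\X$, $\KK\subseteq\X$ and $A\ge1$, put
\be
\dg_{N,A}(f)=\inf\Big\{\Big\|f-\sum_{j=1}^Na_jG(\circ,y_j)\Big\| : y_j\in\YY,\ \sum_{j=1}^N|a_j|\le A\Big\},\qquad
\wor_{N,A}(\KK)=\sup_{f\in\KK}\dg_{N,A}(f).
\ee
The worst case error $\wor_N(\KK)$ of \cite{Mh} is the case $A=\infty$. A \emph{robust selector} with $m$ neurons is a continuous map $\Theta:\KK\to\RR^m\times\YY^m$, $\Theta(f)=(a_j(f),y_j(f))_{j=1}^m$. We write
\be
\err(f,\Theta)=\Big\|f-\sum_{j=1}^ma_j(f)G(\circ,y_j(f))\Big\|,\qquad
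\opt_m(\KK)=\inf_\Theta\sup_{f\in\KK}\err(f,\Theta),
\ee
with the infimum over all robust selectors with $m$ neurons. Their coefficients are unrestricted.

Much is known about each of these quantities separately. The non-robust bounds of \cite{Mh} have been given tractable constants by Mhaskar and Mao \cite{MM}, and sharpened for powers of the ReLU by Siegel \cite{Sz}. For particular kernels and classes there are robust schemes with optimal rates; see for instance Liu, Mao and Xu \cite{LMX} for ReLU powers and Sobolev classes. Lower bounds for $\opt_m$ usually come from the manifold widths of DeVore, Howard and Micchelli \cite{DHM}; see also \cite{DHP,Sw}. These widths depend on $\KK$ but not on $G$.

Less is known about the comparison between the two. Kainen, K\r{u}rkov\'a and Vogt \cite{KKV} showed that best approximation by shallow networks is in general discontinuous. Their result does not address what additional neurons can achieve. Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW} used the Johnson--Lindenstrauss lemma to bound manifold widths by entropy numbers in Hilbert spaces, and obtained bounds with a polynomial loss in other Banach spaces. Their decoder is not required to produce a small network. For deep ReLU networks, Yarotsky \cite{Ya} showed that discontinuous selection doubles the exponent on the Lipschitz class. In that case the robust rate equals the manifold width and the non-robust rate is better. In our example the non-robust rate matches the manifold width and the robust rate is worse.

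The exponent $2$ arises as follows. At a fixed resolution, the networks with $N$ neurons can be described continuously by about $N$ numbers. To interpolate continuously over a space of this dimension, one has to mix about $N$ networks at a time, and the mixture has about $N^2$ neurons. In $L^2$ this is a short step from \cite{CDPW}. In the uniform norm we need a nonlinear substitute for the Johnson--Lindenstrauss lemma.

The main work is to show that this wasteful-looking procedure cannot be improved. We need $\exp(N^{1-o(1)})$ networks that behave as if they shared no neurons, so that no mixture of them can be shortened. But they must all draw on a pool of only $\exp(N^{o(1)})$ neurons, and must therefore satisfy a great many linear relations. We index the networks by the words of a code on a high dimensional grid. A neuron is the restriction of a word to a coordinate plane. It carries a large high frequency term that cancels only against compatible neurons on the intersecting planes. We prove that every sparse combination of neurons in which these terms nearly cancel contains most of a global, approximate word. A network with $m$ neurons contains only about $m/N$ such words, so in a topological sense it has $m/N$ degrees of freedom rather than $m$.

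Several ingredients come from theoretical computer science. Arora, Babai, Stern and Sweedyk \cite{ABSS} encode local consistency as sparse solvability of a linear system. Tests on planes appear in \cite{RS,BS}, and our transport argument is a form of Gromov's cone method \cite{Gr}. The code is that of Guruswami, Umans and Vadhan \cite{GUV}, and the passage from expansion to $\ell^1$ estimates follows \cite{BGIKS}.

The main features of our results are these.
\begin{itemize}
\item The upper bound holds for each individual target, with a single selector. No smoothness, convexity or integral representation is assumed.
\item Its dependence on the dimension is polynomial.
\item The lower bound applies to all continuous selectors, whatever their coefficients or moduli of continuity.
\item The lower bound exceeds both $\wor_N(\KK)$ and the manifold width of $\KK$ by a power of $N$. We know of no earlier bound of this kind.
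\end{itemize}

\section{The set-up and main theorems}\label{mainsect}

\subsection{Basic set-up}

Let $\XX$ and $\YY$ be compact metric spaces, with both metrics denoted by $\rho$, and let $\YY$ be path connected. We fix $Q,\kappa\ge1$ and $0<\alpha\le1$. We assume that for $0<t\le1$ each of the two spaces can be covered by at most $(\kappa/t)^Q$ balls of radius $t$, and that
\be\label{holder}
|G(x,y)|\le1,\qquad |G(x,y)-G(x',y')|\le\kappa\big(\rho(x,x')^\alpha+\rho(y,y')^\alpha\big).
\ee
The space $\X$ is either $C(\XX)$, with the uniform norm, or $L^2(\mu^*)$ for a Borel probability measure $\mu^*$ on $\XX$. For a vector $u$, we write $|u|_p$ for its $\ell^p$ norm and $|u|_0$ for the number of its nonzero entries.\\

\noindent\textbf{Constant convention:}\\
\textit{The letter $c$ denotes a positive constant that may change from one occurrence to the next. It may depend on $\alpha$ in Theorem~\ref{uppertheo} and on $Q,r$ in Theorem~\ref{lowertheo}, and likewise in their proofs. Elsewhere it is absolute. With the same convention,}
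$$
\Lambda_N=\exp\big(c\sqrt{\log N}\,\log\log N\big)=N^{o(1)}.
$$

\begin{uda}\label{kernelexamp}
{\rm On the unit sphere of $\RR^Q$, $Q\ge2$, the kernels $|\x\cdot\y|^\gamma$, $(\x\cdot\y)_+^\gamma$ and $((1-\x\cdot\y)/2)^\gamma$, $\gamma>0$, satisfy our assumptions with $\kappa,\alpha$ independent of $Q$. On $[-1,1]^Q$, the kernel $\exp(-|\x-\y|_2)$ satisfies them with $\alpha=1$ and $\kappa\le c\sqrt Q$.}
\end{uda}

\begin{uda}\label{torusexamp}
{\rm Let $\XX=\YY=\TT^Q=(\RR/2\pi\mathbb Z)^Q$, with normalized Lebesgue measure. Let $\Pi_\nu$ be the space of real trigonometric polynomials of degree at most $\nu$ in each variable. For $r>0$, put
$$
\KK_r=\Big\{f\in\X:\ \|f\|\le1,\ \inf_{P\in\Pi_\nu}\|f-P\|\le\nu^{-r}\ \mbox{ for }\nu=1,2,\dots\Big\}.
$$
Up to an equivalent norm, this is the unit ball of the H\"older--Zygmund space of order $r$, or of the Nikol'skii space if $\X=L^2$. Its manifold widths are of order $N^{-r/Q}$.}
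\end{uda}

\subsection{Main theorems}

The first theorem says that a quadratic number of neurons always suffices.

\begin{theorem}\label{uppertheo}
Let $N\ge1$, $A\ge1$, $0<\epsilon\le1$, and $\ell=\log(2\kappa NA/\epsilon)$. There is a robust selector $\Theta$, defined on all of $\X$, with
\be
m\le\begin{cases} cQ^4N^2\ell^5, &\mbox{if }\X=C(\XX),\\ cQN^2\ell, &\mbox{if }\X=L^2(\mu^*),\end{cases}
\ee
neurons, such that
\be
\err(f,\Theta)\le150\max\big(\dg_{N,A}(f),\epsilon\big),\qquad f\in\X.
\ee
In particular, $\opt_m(\KK)\le150\max(\wor_{N,A}(\KK),\epsilon)$ for every $\KK\subseteq\X$.
\end{theorem}

The second says that a quadratic number can be necessary.

\begin{theorem}\label{lowertheo}
For every integer $Q\ge1$ there is a kernel $G\in C^\infty(\TT^Q\times\TT^Q)$ with the following property. For both choices of $\X$, every $r>0$, and all $N\ge c$,
\be\label{worrate}
\wor_N(\KK_r)\le\wor_{N,A_N}(\KK_r)\le\Lambda_NN^{-r/Q},\qquad\mbox{where }\log A_N=\Lambda_N,
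\ee
whereas
\be\label{optrate}
\Lambda_N^{-1}N^{-r/(2Q)}\le\opt_N(\KK_r)\le\Lambda_NN^{-r/(2Q)}.
\ee
\end{theorem}

If the dimension is allowed to grow slowly, the same gap occurs with coefficients of polynomial size. It then occurs even for ReLU neurons, when their directions are taken from a prescribed list.

\begin{theorem}\label{relutheo}
For every $N\ge c$ there exist $Q\le\Lambda_N$, a set $\XX\subseteq\{0,1\}^Q$, a finite union $\YY\subseteq[-1,1]^Q$ of segments issuing from the origin, and a subspace of $C(\XX)$ with unit ball $\KK$, such that for $G(\x,\y)=(\x\cdot\y)_+$ and the uniform norm,
\be
\wor_{N,N^5}(\KK)\le N^{-\log N},\qquad\mbox{but}\qquad \opt_m(\KK)\ge1/2\quad\mbox{for all }m\le N^2/\Lambda_N.
\ee
\end{theorem}

\begin{rem}
{\rm After division by $Q$, the kernel in Theorem~\ref{relutheo} satisfies our assumptions in the maximum metric, with $\alpha=1$ and $\kappa\le c$. So the exponent $2$ in Theorem~\ref{uppertheo} cannot be lowered even if the factor $150$ is replaced by a power of $N$, and $Q^4\ell^5$ by any polynomial in $Q$ and $\ell$.}
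\end{rem}

\begin{rem}
{\rm Some dependence on $A$ in Theorem~\ref{uppertheo} is unavoidable, by a device like that of Maiorov and Pinkus \cite{MP}. Let $\{P_j\}$ be a dense sequence of trigonometric polynomials and $\{\psi_j\}$ smooth bumps with disjoint supports. If $\eta_j>0$ decreases fast enough, then $G(\x,\y)=\sum_j\eta_jP_j(\x)\psi_j(\y)$ is infinitely differentiable and $\wor_1(\KK_r)=0$. Yet $\opt_m(\KK_r)$ is bounded below by a manifold width, and so is positive for every $m$.}
\end{rem}

\section{Examples and applications}\label{appsect}

\subsection{Rates of approximation and the curse of dimensionality}

The following is immediate from Theorems~\ref{uppertheo} and~\ref{lowertheo}.

\begin{cor}\label{ratecor}
{\rm (a)} Let $\beta>0$. If $\wor_{N,A_N}(\KK)\le N^{-\beta+o(1)}$ with $\log A_N\le N^{o(1)}$, then $\opt_N(\KK)\le N^{-\beta/2+o(1)}$. For no $\beta$ can the exponent $\beta/2$ be improved in general.\\
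{\rm (b)} Consider a family of kernels and classes indexed by $Q$, with $\alpha$ fixed. Suppose that $\wor_{N,A}(\KK)\le\epsilon$ can be achieved with $N$, $\log A$ and $\log\kappa$ bounded by polynomials in $Q$ and $1/\epsilon$. Then $\opt_m(\KK)\le\epsilon$ can be achieved with $m$ bounded by a polynomial in $Q$ and $1/\epsilon$.
\end{cor}

This applies to the kernels in Example~\ref{kernelexamp}, with any class of targets. The networks constructed in \cite{Mh,MM,Sz} have bounded coefficient sums. Hence the curse of dimensionality seen in the robust constructions discussed in \cite{Mh} is not caused by their robustness. For a particular kernel and class, the loss may of course be smaller than in Corollary~\ref{ratecor}.

\subsection{Quadrature formulas that depend continuously on the measure}

For a probability measure $\tau$ on $\YY$, let $f_\tau=\int_\YY G(\circ,y)d\tau(y)$. The uniform norm of $f_\tau-\sum_ja_jG(\circ,y_j)$ is the worst case error, over the integrands $G(x,\circ)$, of the quadrature formula with weights $a_j$ and nodes $y_j$. By equicontinuity, $\tau\mapsto f_\tau$ is continuous from the weak-star topology to $C(\XX)$. Theorem~\ref{uppertheo} therefore gives the following.

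\begin{cor}
There are quadrature formulas with at most $cQ^4N^2\ell^5$ nodes, whose nodes and weights are weak-star continuous functions of $\tau$, with the following property. For each $\tau$, the error is at most $150\max(e(\tau),\epsilon)$, where $e(\tau)$ is the least error of an $N$-point formula for $\tau$ with $\sum_j|a_j|\le A$.
\end{cor}

\section{Proof of the theorems}\label{pfsect}

Sections~\ref{selectsect} and~\ref{upperpf} prove the upper bound. Section~\ref{rigidsect} constructs a rigid linear system, from which the lower bounds are deduced in Section~\ref{lowerpf}. The two parts are independent, and auxiliary notation is local to each.

\subsection{Continuous selection from a finite set}\label{selectsect}

For a finite subset $P$ of a normed space and $\gamma>0$, let $P[\gamma]$ be the union of the convex hulls of those subsets of $P$ that have diameter at most $\gamma$. This is a compact set. The goal of this section is the following theorem.

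\begin{theorem}\label{selecttheo}
Let $P$ be a finite subset of a Hilbert space or of $\ell_\infty^L$, with diameter at most $2^J\gamma$ for an integer $J\ge1$. There is a continuous map $\lambda$ from $P[\gamma]$ to the probability vectors on $P$ such that $\|g-\sum_p\lambda_p(g)p\|\le8\gamma$ for all $g\in P[\gamma]$, and
$$
|\lambda(g)|_0\le\begin{cases}c\log(2|P|)&\mbox{in a Hilbert space},\\ cJ\log(2|P|)\log^3(2L)&\mbox{in }\ell_\infty^L.\end{cases}
$$
\end{theorem}

We need two lemmas. The first is a standard interpolation argument.

\begin{lemma}\label{decodelemma}
Let $z:P[\gamma]\to\RR^k$ be continuous, with fibers of diameter at most $\delta$. There is a continuous map $\lambda$ from the range of $z$ to the probability vectors on $P$, with $|\lambda|_0\le k+1$, such that $\lambda_p(z(g))>0$ implies $\|g-p\|\le\delta+2\gamma$.
\end{lemma}

\begin{proof}
By compactness, there is $t>0$ such that $|z(g)-z(g')|_2\le t$ implies $\|g-g'\|\le\delta+\gamma$. Triangulate $\RR^k$ with simplices of diameter at most $t/2$. For each vertex $v$ within $t/2$ of the range, choose $g_v$ with $|z(g_v)-v|_2\le t/2$, and $p_v\in P$ with $\|g_v-p_v\|\le\gamma$. Let $\lambda_p$ be the sum of the barycentric coordinates of those vertices $v$ for which $p_v=p$. If the coordinate of $v$ is positive at $z(g)$, then $|z(g)-z(g_v)|_2\le t$, and so $\|g-p_v\|\le\delta+2\gamma$.
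\end{proof}

The second is our dimension reduction in the uniform norm. It uses Maurey's sampling argument \cite{Pi} and geometrically distributed thresholds, in the spirit of Linial and Saks \cite{LS}.

\begin{lemma}\label{sketchlemma}
Let $\U$ be the convex hull of a finite set $\V\subset\ell_\infty^L$ of vectors of norm at most $R$. There is a continuous map $\zeta:\U\to\RR^k$, with $k\le c\log(2|\V|)\log^3(2L)$, whose fibers have diameter at most $R/6$.
\end{lemma}

\begin{proof}
We may assume that $R=1$. Let $T=\lceil\log_2(4L)\rceil$, $\eta=1/(72T)$, and $n=\lceil2\eta^{-2}\log(4L)\rceil$. By Hoeffding's inequality and a union bound over the coordinates, each point of $\U$ is within $\eta$ of an average of $n$ points of $\V$. So $\U-\U$ has a $2\eta$-net $\mathcal N$ with $|\mathcal N|\le|\V|^{2n}$. Put $\sigma=\lceil\log_2(2|\mathcal N|)\rceil$.

We claim that there are $t_1,\dots,t_L\in(0,5\eta T]$ such that for every $e\in\U-\U$,
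\be\label{threshold}
|e_i|\le t_i+\eta\ \mbox{ for all }i\qquad\Longrightarrow\qquad\big|\{i:|e_i|>t_i\}\big|<\sigma.
\ee
Let $t_i=5\eta(T-X_i)$, where the $X_i$ are independent, integer valued, and $\mathsf{Prob}(X_i\ge l)=2^{-l}$ for $l=0,1,\dots$. For $w\in\mathcal N$ put
$$
I(w)=\{i:t_i<|w_i|+2\eta\},\qquad I'(w)=\{i:t_i<|w_i|-3\eta\}.
$$
The event $i\in I(w)$ has the form $X_i\ge l_i$ for an integer $l_i\ge0$, and $X_i\ge l_i+1$ implies $i\in I'(w)$. So, conditionally on $I(w)$, the set $I'(w)$ is empty with probability at most $2^{-|I(w)|}$. Hence the probability that some $w\in\mathcal N$ has $I'(w)=\emptyset$ and $|I(w)|\ge\sigma$ is at most $1/2$. The probability that some $X_i\ge T$ is at most $1/4$. Fix an outcome for which neither event occurs. If $e$ satisfies the hypothesis in \eqref{threshold} and $|e-w|_\infty\le2\eta$, then $I'(w)=\emptyset$ and $\{i:|e_i|>t_i\}\subseteq I(w)$. This proves the claim.

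Let $\beta=\eta^2/L$. For $u\in\U$, let $h=h(u)$ be the minimizer over $\U$ of the strictly convex function
$$
\beta|h|_2^2+\sum_{i=1}^L\big(|u_i-h_i|-t_i\big)_+^2,
$$
and put $\xi_i(u)=\mathrm{sgn}(u_i-h_i)(|u_i-h_i|-t_i)_+$. By uniqueness and compactness, $h$ and $\xi$ are continuous in $u$. Comparison with $h=u$ shows that the minimum is at most $\eta^2$, so $|u_i-h_i|\le t_i+\eta$ for all $i$. Thus $|u-h(u)|_\infty\le6\eta T=1/12$, and $|\xi(u)|_0<\sigma$ by \eqref{threshold}.

The optimality condition reads $(\beta h-\xi)\cdot(h'-h)\ge0$ for all $h'\in\U$. It says that $h(u)$ is the Euclidean projection of $\xi(u)/\beta$ onto $\U$. So $\xi(u)$ determines $h(u)$. Finally, let $\zeta(u)=\big(\sum_ii^l\xi_i(u)\big)_{l=0}^{2\sigma-1}$. Since Vandermonde determinants do not vanish, $\zeta(u)$ determines the sparse vector $\xi(u)$. Hence $\zeta(u)=\zeta(u')$ implies $|u-u'|_\infty\le1/6$.
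\end{proof}

\noindent\textsc{Proof of Theorem~\ref{selecttheo}.}
In a Hilbert space, the Johnson--Lindenstrauss lemma \cite{JL} gives a linear map $z$ into $\RR^k$, $k\le c\log(2|P|)$, with $\|u\|\le|z(u)|_2\le2\|u\|$ for all $u\in P-P$. Suppose that $g,g'\in P[\gamma]$ and $z(g)=z(g')$. Let $p,p'$ be points occurring in the convex combinations that define $g,g'$. Then $|z(g-p)|_2$ and $|z(g'-p')|_2$ are at most $2\gamma$. So $\|p-p'\|\le4\gamma$ and $\|g-g'\|\le6\gamma$, and Lemma~\ref{decodelemma} applies.

In $\ell_\infty^L$, we construct continuous maps $z_j$ on $P[\gamma]$, $j=0,\dots,J$, with fibers of diameter at most $\delta_j=2^{J-j}\gamma$. Let $z_0$ be constant. Given $z_j$ with $j<J$, take $\lambda$ from Lemma~\ref{decodelemma} and put $h_j(g)=\sum_p\lambda_p(z_j(g))p$. The point $g$ is a convex combination of points $p'\in P$ within $\gamma$ of $g$. Hence $g-h_j(g)$ is a convex combination of differences $p'-p$ of norm at most $\delta_j+3\gamma\le3\delta_j$. Apply Lemma~\ref{sketchlemma} to the set of all elements of $P-P$ of norm at most $3\delta_j$, and define
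$$
z_{j+1}(g)=\big(z_j(g),\ \zeta(g-h_j(g))\big).
$$
On a fiber of $z_{j+1}$ the map $h_j$ is constant, so this fiber has diameter at most $\delta_j/2$. The map $z_J$ has at most $cJ\log(2|P|)\log^3(2L)$ components and fibers of diameter at most $\gamma$. One more application of Lemma~\ref{decodelemma} completes the proof.
\qed

\subsection{Proof of Theorem~\ref{uppertheo}}\label{upperpf}

Let $t=(\epsilon/(4\kappa A))^{1/\alpha}$. Choose $t$-nets $\XX_0\subseteq\XX$ and $\{v_1,\dots,v_M\}\subseteq\YY$, each with at most $\exp(cQ\ell)$ points. Let $P$ be the set of networks with $N$ neurons, centers among the $v_i$, and coefficients that are integer multiples of $\epsilon/(4N)$ with $\sum_j|a_j|\le A$. Moving the centers and rounding the coefficients toward zero, we see from \eqref{holder} that
$$
\mathsf{dist}(f,P)\le\dg_{N,A}(f)+\epsilon/2,\qquad\log|P|\le cQN\ell,\qquad\mathsf{diam}(P)\le2A.
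$$

Fix $j\ge1$, let $\epsilon_j=2^j\epsilon$, and suppose that $\dg_{N,A}(f)<\epsilon_j$. Let $\bar f$ be the average of the elements $p\in P$ with weights proportional to $(2\epsilon_j-\|f-p\|)_+$. Then $\bar f$ depends continuously on $f$, belongs to $P[4\epsilon_j]$, and satisfies $\|f-\bar f\|\le2\epsilon_j$. Apply Theorem~\ref{selecttheo} to $\bar f$, with $\gamma=4\epsilon_j$ and $J\le c\ell$. In the uniform case, apply it to the restrictions to $\XX_0$, and choose one network in $P$ for each restriction. By \eqref{holder}, the difference of two convex combinations of elements of $P$ is larger on $\XX$ than on $\XX_0$ by at most $\epsilon/2$. In both cases we obtain a sparse convex combination of elements of $P$, with weights continuous in $f$, that lies within $35\epsilon_j$ of $f$.

Next let $u=\log_2\max(1,\dg_{N,A}(f)/\epsilon)$, a continuous function of $f\in\X$. Average the combinations above over $j\ge1$ with the weights $(1-|u+1-j|)_+$. These weights sum to $1$, and at most two are positive. For those two, $\dg_{N,A}(f)<\epsilon_j<4\max(\dg_{N,A}(f),\epsilon)$. We have thus found a continuous map $b:\X\to\RR^M$ with
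$$
\Big\|f-\sum_{i=1}^Mb_i(f)G(\circ,v_i)\Big\|\le140\max(\dg_{N,A}(f),\epsilon),\qquad|b(f)|_0\le n,
$$
where the integer $n$ is at most $cQ^4N^2\ell^5$ in the uniform case and $cQN^2\ell$ in $L^2$.

It remains to distribute the terms continuously among $4n$ labeled neurons. Put
$$
\tilde b_i=\mathrm{sgn}(b_i)(|b_i|-\epsilon/n)_+,\qquad S_0=0,\qquad S_i=4\sum_{l\le i}\min(1,n|b_l|/\epsilon)\le4n.
$$
Replacing $b$ by $\tilde b$ changes the network by at most $\epsilon$. Choose paths $\gamma_i:[0,1]\to\YY$ from $v_1$ to $v_i$. For $j=1,\dots,4n$ define
$$
y_j=\begin{cases}\gamma_i\big(\min(1,\,j-S_{i-1},\,S_i-j)\big),&\mbox{if }S_{i-1}\le j\le S_i,\\ v_1,&\mbox{if }j\ge S_M,\end{cases}
\qquad
a_j=\sum_{i=1}^M\tilde b_i\Big(1-\Big|j-\frac{S_{i-1}+S_i}2\Big|\Big)_+.
$$
The cases in the definition of $y_j$ describe finitely many closed subsets of $\X$, and all give $v_1$ where they overlap. So $y_j$ and $a_j$ are continuous. If $\tilde b_i\ne0$, then $S_i-S_{i-1}=4$. The indices $j$ that receive a share of $\tilde b_i$ then have $y_j=v_i$, and their shares sum to $\tilde b_i$. Hence $\sum_ja_jG(\circ,y_j)=\sum_i\tilde b_iG(\circ,v_i)$.
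\qed

\subsection{A rigid linear system}\label{rigidsect}

The goal of this section is the following theorem. One should think of $2^{d^2}$ as $N$, of $Vu$ as the useful part of a network with coefficient vector $u$, and of $Bu$ as the part that has to cancel.

\begin{theorem}\label{rigidtheo}
For every sufficiently large integer $d$ there exist a finite set $\W$, matrices $V:\RR^\W\to\RR^k$ and $B:\RR^\W\to\RR^L$ with entries in $[0,1]$, a finite set $\G$, and an odd continuous map $\theta:\RR^\W\to\RR^\G$, with the following properties.
\begin{enumerate}
\item (\textbf{size property}) We have $2^{d^2}d^{-cd}\le k\le2^{d^2}$. Each of $\log|\W|$, $\log L$, and the number of nonzero entries in any column of $V$ or $B$ is at most $d^{cd}$.
\item (\textbf{approximation property}) For every $\xi\in[-1,1]^k$ there is $u\in\{-1,0,1\}^\W$ with
$$
|u|_0\le2^{d^2},\qquad Bu=0,\qquad|Vu-\xi|_\infty\le2^{-d^5}.
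$$
\item (\textbf{rigidity property}) If $|u|_0\le2^{3d^2}$, then $|\theta(u)|_0\le2^{2d+2-d^2}|u|_0$. If in addition $\theta(u)=0$, then $|Vu|_\infty\le d^6|Bu|_1$.
\end{enumerate}
\end{theorem}

We first describe the code. Let $\FF$ be the field with $D=2^d$ elements, and put
$$
n=\lfloor D/d^{13}\rfloor,\qquad s=3d^2,\qquad b=ds,\qquad\delta=d^{-8}.
$$
We assume that $d\ge128$ is so large that $n\ge d^5$. Note that $2ns^2\le\delta D/2$.

Fix an irreducible polynomial $E$ of degree $n$ over $\FF$. For a polynomial $\phi$ of degree less than $n$, let $\phi_l=\phi^{2^l}\bmod E$. Let $\C$ be the set of the functions
$$
t\mapsto(\phi_0(t),\dots,\phi_{s-1}(t))\in\FF^s\cong\FF_2^b,\qquad t\in\FF.
$$
This is the code of \cite{GUV}. Squaring is additive in characteristic $2$, so $\C$ is an $\FF_2$-linear space (cf.\ \cite{Ch}). Its dimension is $dn\ge n$.

Let $Z=\FF^d$, $\Sigma=\FF_2^{\{1,\dots,b\}^d}$, and $\Omega=Z\times\Sigma$. \emph{Lines} and \emph{planes} in $Z$ are always parallel to the coordinate axes. Consider a $\Sigma$-valued function on a line of direction $i$. Fixing all the array indices except the $i$-th turns it into a function $\FF\to\FF_2^b$. We call it a \emph{word} if all these $b^{d-1}$ functions belong to $\C$. A $\Sigma$-valued function on a plane, or on $Z$, is a \emph{word} if its restriction to every line in its domain is a word. We identify functions with their graphs, which are subsets of $\Omega$.

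The elements of the tensor power $\C^{\otimes d}$ are binary arrays indexed by $(\FF\times\{1,\dots,b\})^d$. Regarded as functions $Z\to\Sigma$, they are words. So the words on $Z$ form an $\FF_2$-linear space of dimension at least $n^d$.

The proof of Theorem~\ref{rigidtheo} rests on three lemmas. The first says that a moderate number of words are almost disjoint.

\begin{lemma}\label{losslemma}
Let $T$ be a line or a plane. Let $u_w\ge0$ be weights on the words $w$ on $T$, at most $2^s$ of them nonzero. Then, with the maximum of an empty set taken to be $0$,
\be\label{losseq}
\sum_{p\in\Omega}\Big(\sum_{w\ni p}u_w-\max_{w\ni p}u_w\Big)\le\delta|T|\sum_wu_w.
\ee
\end{lemma}

\begin{proof}
For a set $U$ of functions on a common domain, let $U(t)=\{w(t):w\in U\}$ and $\loss(U)=\sum_t(|U|-|U(t)|)$. For any nonnegative weights on such functions,
\be\label{layer}
\sum_p\Big(\sum_{w\ni p}u_w-\max_{w\ni p}u_w\Big)=\int_0^\infty\loss(\{w:u_w>\lambda\})\,d\lambda.
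\ee
It is therefore enough to prove that $\loss(U)\le\delta|T||U|$ for every set $U$ of at most $2^s$ words on $T$. Throughout this proof, $1\le|U|\le2^s$.

First let $U\subseteq\C$. Then $\loss(U)\le ns|U|$. This is a case of \cite[Theorem~3.3]{GUV}, and we recall the argument. If it failed, the graphs would cover fewer than $(D-ns)|U|$ points. There would then be a nonzero polynomial
$$
\sum_{e=0}^{|U|-1}R_e(t)\prod_{l=0}^{s-1}Y_l^{e_l},\qquad\deg R_e<D-ns,
$$
vanishing at all of them, where the $e_l$ are the binary digits of $e$. Since $E$ has no root in $\FF$, we may assume that it does not divide every $R_e$. For each $\phi$ that defines a member of $U$, the substitution $Y_l=\phi_l(t)$ gives a polynomial of degree less than $D$ with $D$ roots, which must be zero. Reducing modulo $E$, we find that $\sum_eR_e\phi^e=0$ in the field $\FF[t]/(E)$. So a nonzero polynomial of degree less than $|U|$ has $|U|$ roots, a contradiction.

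A singleton has no loss, so in fact $\loss(U)\le2ns(|U|-1)$ for $U\subseteq\C$.

Next let $U\subseteq\C^h$, a set of $h$-tuples whose components are evaluated at a common $t$. We show by induction on $h$ that
\be\label{powerloss}
\loss(U)\le2ns|U|\log_2|U|.
\ee
The case $h=0$ is trivial. Let $U_w\subseteq\C^{h-1}$ be the section of $U$ with first component $w$. For each $t$, and each value of the first component at $t$, keep only a largest section with that value. By \eqref{layer} with the weights $|U_w|$, the number of discarded elements, summed over $t$, is at most $2ns(|U|-\max_w|U_w|)$. Different retained sections have different values at $t$. Hence
$$
\loss(U)\le2ns\big(|U|-\max_w|U_w|\big)+\sum_w\loss(U_w).
$$
Apart from one largest section, all have size at most $|U|/2$. So $|U|-\max_w|U_w|\le\sum_w|U_w|\log_2(|U|/|U_w|)$, the sum being over nonempty sections, and \eqref{powerloss} follows.

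The right hand side of \eqref{powerloss} is at most $(\delta/2)D|U|$, which settles the case of a line. A word on a plane with directions $i,j$, regarded as a function of $z_i$, also belongs to a power $\C^h$. Its value at $t$ is its restriction to the line $z_i=t$. So the sets $U_t$ of these restrictions satisfy $\sum_t|U_t|\ge(1-\delta/2)D|U|$. Applying the bound for lines to each $U_t$, we see that $U$ covers at least $(1-\delta/2)^2D^2|U|\ge(1-\delta)D^2|U|$ points.
\end{proof}

The \emph{distance} between two functions $Z\to\Sigma$ is the fraction of the points of $Z$ at which they differ. We call $g:Z\to\Sigma$ a \emph{near-word} if for each $i$ it is within distance $d^{-2}$ of a function $g^{(i)}$ whose restrictions to all lines of direction $i$ are words. We fix a maximal set $\G$ of near-words with mutual distances at least $1/4$.

\begin{lemma}\label{listlemma}
Any $J\le2^s$ members of $\G$ cover at least $\frac34JD^d$ points of $\Omega$.
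\end{lemma}

\begin{proof}
For two equivalence relations on the given $J$ functions, let $\Delta$ be the least number of functions whose deletion makes the relations equal. This satisfies the triangle inequality. For $z\in Z$, let $\sim_z$ be the relation $g(z)=g'(z)$. For a line $T$ of direction $i$, let $\sim_T$ be the relation $g^{(i)}|_T=g'^{(i)}|_T$.

Let $z\in T$. Delete those $g$ for which $g(z)\ne g^{(i)}(z)$. Also, among the words $g^{(i)}|_T$ that share a value at $z$, keep only one that occurs most often, and delete the functions that give the others. After these deletions $\sim_z$ and $\sim_T$ coincide. Apply \eqref{losseq} with the multiplicities of the words as weights. It shows that the mean of $\Delta(\sim_z,\sim_T)$, over all lines $T$ of direction $i$ and all $z\in T$, is at most $(d^{-2}+\delta)J$.

Now let $z,z'$ be independent and uniform in $Z$, and pass from $z$ to $z'$ by changing one coordinate at a time. Every intermediate point is uniform in $Z$. Therefore
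$$
\mathbb E\,\Delta(\sim_z,\sim_{z'})\le2d(d^{-2}+\delta)J\le4J/d.
$$
On the other hand, if $\sim_z$ has $J-e(z)$ classes, then there are at least $e(z)/2$ disjoint pairs of functions that agree at $z$. Each pair disagrees at $z'$ with probability at least $1/4$, and in that case one of its members has to be deleted. So $\mathbb E\,\Delta(\sim_z,\sim_{z'})\ge\mathbb E\,e(z)/8$. It follows that $\mathbb E\,e(z)\le32J/d\le J/4$.
\end{proof}

In what follows, $S$ ranges over the two-element subsets of $\{1,\dots,d\}$. Let $\W_S$ be the set of all words on planes with directions $S$, and $\W=\bigcup_S\W_S$. The third lemma finds a near-word in any set that is approximately tiled by such words for every $S$.

\begin{lemma}\label{conelemma}
Let $\A\subseteq\Omega$ be nonempty, let $W_S\subseteq\W_S$ satisfy $\sum_S|W_S|\le2^s$, and put $H_S=\sum_{w\in W_S}\one_w$. If
\be\label{tiling}
\sum_S|H_S-\one_\A|_1\le10d^{-6}|\A|,
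\ee
then there is a near-word $g$ with $|g\cap\A|\ge(1-d^{-2})D^d$.
\end{lemma}

\begin{proof}
Call $p=(z,\sigma)\in\A$ \emph{regular} if the following two conditions hold.
\begin{itemize}
\item[(i)] For every $S$, the point $p$ lies on exactly one word $w_S(p)\in W_S$.
\item[(ii)] For every $i$, the words $w_S(p)$ with $S\ni i$ have the same restriction, denoted $w_i(p)$, to the line of direction $i$ through $z$.
\end{itemize}
Let $\R$ be the set of regular points. By \eqref{tiling}, at most $10d^{-6}|\A|$ points of $\A$ violate (i). For a line $T$, let $U_T$ be the set of restrictions to $T$ of those words in $\bigcup_SW_S$ whose plane contains $T$. A point that satisfies (i) but not (ii) lies on two distinct members of some $U_T$. By Lemma~\ref{losslemma}, the number of such points is at most
$$
\delta D\sum_T|U_T|\le2\delta\sum_S|H_S|_1\le\delta d^2|\A|=d^{-6}|\A|.
$$
So $|\R|\ge(1-11d^{-6})|\A|$. With $\beta=42d^{-6}$, we have for every $S$
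\be\label{badmass}
\sum_{w\in W_S}|w\setminus\R|=|H_S|_1-|\R|\le21d^{-6}|\A|\le\beta|\R|.
\ee

For $t\in\FF$ and $1\le i\le d$ we define a \emph{move} $M_i^t$ on $\R\cup\{\dagger\}$, where $\dagger$ stands for failure. Let $e_i$ be the $i$-th unit vector of $Z$. For $p=(z,\sigma)\in\R$, let $M_i^tp$ be the point of $w_i(p)$ above $z+te_i$ if that point is regular, and $\dagger$ otherwise. Put $M_i^t\dagger=\dagger$. If $p'=M_i^tp\ne\dagger$, then $w_i(p')=w_i(p)$ by (i), so $p$ can be recovered from $p'$. Consequently, if any fixed sequence of moves is applied to a uniformly distributed point of $\R$, then each regular point is the outcome with probability at most $1/|\R|$.

Let $S=\{i,j\}$, and let $p=(z,\sigma)\in\R$ and $t,t'\in\FF$ be independent and uniform. The probability that the point of $w_S(p)$ above $z+te_i+t'e_j$ is not regular equals
$$
\frac1{|\R|}\sum_{w\in W_S}\frac{|w\cap\R|\,|w\setminus\R|}{D^2},
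$$
which is at most $\beta$ by \eqref{badmass}. Splitting each $w$ into parallel lines gives the same bound for the points above $z+te_i$ and $z+t'e_j$. If all three points are regular, then by (i) both orders of the two moves stay on $w_S(p)$, and they end at the same point. Thus
\be\label{commute}
\mathsf{Prob}(M_i^tp=\dagger)\le\beta,\qquad\mathsf{Prob}\big(M_i^tM_j^{t'}p\ne M_j^{t'}M_i^tp\big)\le3\beta.
\ee

Now let $p_0=(z_0,\sigma_0)\in\R$ and $\mathbf t\in\FF^d$ be independent and uniform. Put $q(\mathbf t)=M_d^{t_d}\cdots M_1^{t_1}p_0$. Let $q_i(\mathbf t)$ be the outcome when the move $M_i^{t_i}$ is postponed to the end. This reordering takes $d-i$ transpositions of consecutive moves. At any stage of any ordering, the current state is independent of the coordinates of $\mathbf t$ not yet used, and equals any given regular point with probability at most $1/|\R|$. By \eqref{commute}, each move therefore causes a first failure with probability at most $\beta$, and each transposition changes the outcome with probability at most $3\beta$. Hence
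\be\label{allequal}
q(\mathbf t)=q_1(\mathbf t)=\dots=q_d(\mathbf t)\ne\dagger,
\ee
except with probability at most $d\beta+3\binom d2\beta\le d^{-2}$.

Fix $p_0$ for which \eqref{allequal} fails for at most a fraction $d^{-2}$ of all $\mathbf t$. Define $g(z_0+\mathbf t)$ to be the $\Sigma$-component of $q(\mathbf t)$, or $0$ if $q(\mathbf t)=\dagger$. Then $|g\cap\A|\ge(1-d^{-2})D^d$. When only $t_i$ varies, the points $q_i(\mathbf t)\ne\dagger$ are obtained from one and the same point by moves in direction $i$, so they lie on a single word. Let $g^{(i)}$ be this word on the corresponding line, or $0$ if there are no such points. Then $g=g^{(i)}$ wherever \eqref{allequal} holds, so $g$ is a near-word.
\end{proof}

\noindent\textsc{Proof of Theorem~\ref{rigidtheo}.}
For $u\in\RR^\W$ define real functions on $\Omega$ by
$$
F_S=\sum_{w\in\W_S}u_w\one_w,\qquad F=F_{\{1,2\}},
$$
and put $Bu=(F-F_S)_{S\ne\{1,2\}}$.

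Let $k=n^{d-1}$. The words on $Z$ form a space of dimension at least $kn$, so there are $kn$ binary coordinates on which they take every possible pattern. We write these coordinates as $v\mapsto\pi_{i,l}(v(z_{i,l}))$, for $1\le i\le k$ and $1\le l\le n$. Here $z_{i,l}\in Z$, and $\pi_{i,l}:\Sigma\to\{0,1\}\subset\RR$ reads off one array entry. Put
$$
(Vu)_i=\sum_{l=1}^n2^{-l}\sum_{\sigma\in\Sigma}\pi_{i,l}(\sigma)F(z_{i,l},\sigma).
$$
Then $|Vu|_\infty\le|F|_1$.

For $g\in\G$, let $\theta_g(u)$ be the median of the $D^d$ values of $F$ on the graph of $g$, that is, the mean of the two middle values. The map $\theta=(\theta_g)_{g\in\G}$ is odd and continuous.

Changing the signs of the coordinates of $u$ outside $\W_{\{1,2\}}$ puts all entries of $V$ and $B$ in $[0,1]$. This does not affect the three properties, which we verify with the signs as defined above.

\emph{Size.} We have $L\le d^2D^d2^{b^d}$ and $|\W|\le d^2D^d2^{D^2b^d}$. A column of $B$ has at most $d^2D^2$ nonzero entries, and a column of $V$ at most $D^2b^d$. Since $b=3d^3$ and $D/(2d^{13})\le n\le D$, the size property follows.

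\emph{Approximation.} For a word $v$ on $Z$, let $u^v$ be the indicator of the set of its restrictions to all planes. Then $|u^v|_0=\binom d2D^{d-2}\le2^{d^2-1}$, and $F_S=\one_v$ for every $S$. So $Bu^v=0$. The entries of $Vu^v$ can be any prescribed numbers in $[0,1)$ with $n$ binary digits. Choose $v,v'$ to approximate the positive and negative parts of $\xi$ from below, and take $u=u^v-u^{v'}$. The error is at most $2^{-n}\le2^{-d^5}$.

\emph{Rigidity.} Let $|u|_0\le2^s$. If $\theta_g(u)\ne0$, then $F$ is nonzero on at least half of $g$. If this holds for $J\le2^s$ members of $\G$, then Lemma~\ref{listlemma} gives
$$
D^2|u|_0\ge|F|_0\ge\big(\tfrac34-\tfrac12\big)JD^d.
$$
So $J\le4D^{2-d}|u|_0$. This excludes $J=2^s$, and therefore $|\theta(u)|_0\le4D^{2-d}|u|_0=2^{2d+2-d^2}|u|_0$.

Finally, suppose that $|F|_1>d^6|Bu|_1$. We show that $\theta(u)\ne0$, which will complete the proof. Replacing $u$ by $-u$ if necessary, we may assume that $|F_+|_1\ge|F|_1/2$. For $p\in\Omega$, let $u^*_S(p)$ be a coefficient of largest modulus among the $u_w$ with $p\in w\in\W_S$, or $0$ if there is no such word. Let $r_S(p)$ be the sum of the moduli of the remaining ones. Write $X_S=D^2\sum_{w\in\W_S}|u_w|$. Lemma~\ref{losslemma}, applied on each plane, gives $|r_S|_1\le\delta X_S$. Moreover,
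$$
X_S/2\le X_S-2|r_S|_1\le|F_S|_1\le2|F|_1,
$$
so that $|r_S|_1\le4\delta|F|_1$.

For $\lambda>0$, let $\A^\lambda=\{F>\lambda\}$ and $W_S^\lambda=\{w\in\W_S:u_w>\lambda\}$, and define $H_S^\lambda$ as in Lemma~\ref{conelemma}. Comparing both $H_S^\lambda(p)$ and $\one_{\A^\lambda}(p)$ with the indicator of $u_S^*(p)>\lambda$, we get
$$
\int_0^\infty\big|H_S^\lambda(p)-\one_{\A^\lambda}(p)\big|\,d\lambda\le r_S(p)+|u_S^*(p)-F(p)|\le2r_S(p)+|F_S(p)-F(p)|.
$$
Summing over $p$ and $S$ gives
$$
\int_0^\infty\sum_S|H_S^\lambda-\one_{\A^\lambda}|_1\,d\lambda\le4d^2\delta|F|_1+|Bu|_1<5d^{-6}|F|_1\le10d^{-6}\int_0^\infty|\A^\lambda|\,d\lambda.
$$
So \eqref{tiling} holds with strict inequality for some $\lambda>0$, and in particular $\A^\lambda\ne\emptyset$. By Lemma~\ref{conelemma}, $F$ is positive on at least a fraction $1-d^{-2}$ of some near-word. By maximality, this near-word is within distance $1/4$ of some $g\in\G$. So $F$ is positive on more than half of $g$, and $\theta_g(u)>0$.
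\qed

\subsection{Proofs of Theorems~\ref{lowertheo} and~\ref{relutheo}}\label{lowerpf}

We use the Borsuk--Ulam theorem in the following form.

\begin{lemma}\label{borsuklemma}
Let $\vartheta$ be an odd continuous map from a sphere about the origin in a $k$-dimensional normed space into $\RR^M$. If $|\vartheta(f)|_0<k$ for all $f$, then $\vartheta$ has a zero.
\end{lemma}

\begin{proof}
Compose $\vartheta$ with a $(k-1)\times M$ Vandermonde matrix. The composition has a zero by the Borsuk--Ulam theorem. The matrix annihilates no nonzero vector with at most $k-1$ nonzero entries.
\end{proof}

\noindent\textsc{Proof of Theorem~\ref{lowertheo}.}
We use the systems of Theorem~\ref{rigidtheo} for all large $d$ at once, marking them with a subscript $d$.

\emph{The kernel.} List the real trigonometric system $1$, $\cos(\mathbf k\cdot\x)$, $\sin(\mathbf k\cdot\x)$ as $\varphi_1,\varphi_2,\dots$, so that the first $(2\nu+1)^Q$ functions span $\Pi_\nu$. Choose odd integers $j_{d,l}>2^{d^2}$, $1\le l\le L_d$, all distinct as $d$ and $l$ vary. Taking each as small as possible, we have $\log j_{d,l}\le d^{cd}$. For $u\in\RR^{\W_d}$, define $T_du=T_d'u+T_d''u$, where
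$$
T_d'u=\sum_{i=1}^{k_d}(V_du)_i\varphi_i,\qquad
(T_d''u)(\x)=2^dd^6k_d\sqrt{2L_d}\,\sum_{l=1}^{L_d}(B_du)_l\cos(j_{d,l}x_1).
$$
By the rigidity property and the Cauchy--Schwarz inequality,
\be\label{dominate}
|V_du|_1\le2^{-d}\|T_d''u\|_{L^2}\qquad\mbox{if }|u|_0\le2^{3d^2}\mbox{ and }\theta_d(u)=0.
\ee

For $w\in\W_d$, let $\Phi_w$ be the image under $T_d$ of the unit vector at $w$. By the size property, we can choose $M_d=\exp(d^{cd})$ to exceed $2^d|\W_d|$, as well as the degree and the uniform norm of each such $\Phi_w$. Choose smooth bumps $\psi_w:\TT\to[0,1]$ with maximum $1$, supported on arcs of length $1/M_d$, by rescaling one fixed bump. Since $\sum_d|\W_d|/M_d<1$, all these arcs can be taken disjoint. Define
$$
G(\x,\y)=\sum_dM_d^{-d}\sum_{w\in\W_d}\Phi_w(\x)\psi_w(y_1).
$$
For fixed $l$, the derivatives of order $l$ of the $d$-th term are $O(M_d^{l+1-d})$, by Bernstein's inequality. So $G$ is infinitely differentiable, and $|G|\le1$. Every $G$-network with $m$ neurons has the form
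\be\label{expand}
\sum_dT_du^{(d)},\qquad\sum_d|u^{(d)}|_0\le m,
\ee
where each coordinate $u_w^{(d)}=M_d^{-d}\sum_ja_j\psi_w((\y_j)_1)$ is a continuous function of the parameters.

\emph{The upper bounds.} Let $d=\lfloor\sqrt{\log_2N}\rfloor$. Then $2^{d^2}\le N$, $d^{cd}\le\Lambda_N$, and $k_d\ge N/\Lambda_N$. Let $\nu$ be the largest integer with $(2\nu+1)^Q\le k_d$. Each $f\in\KK_r$ is within $\nu^{-r}$ of a polynomial in $\Pi_\nu$ with $L^2$ norm at most $2$. This polynomial equals $3\sum_i\xi_i\varphi_i$ for some $\xi\in[-1,1]^{k_d}$. Take $u$ from the approximation property. Then $T_d''u=0$, and $3T_du$ is a $G$-network with at most $N$ neurons and coefficients $\pm3M_d^d$. Its distance from $f$ is at most $\nu^{-r}+3k_d2^{-d^5}\le\Lambda_NN^{-r/Q}$. This proves \eqref{worrate}.

Theorem~\ref{uppertheo}, with $\epsilon=N^{-r/Q}$, now gives $\opt_m(\KK_r)\le\Lambda_NN^{-r/Q}$ for $m\ge\Lambda_NN^2$. This is the upper bound in \eqref{optrate}.

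\emph{The lower bound.} Consider a robust selector on $\KK_r$ with $m\ge c$ neurons and worst case error $e$. Let $h$ be the least positive integer with $2^{2h^2}\ge m$, and $\nu$ the least positive integer with $\nu^Q>2^{h^2+2h+3}$. Then
\be\label{nubound}
\nu^Q\le\sqrt m\,\exp(c\sqrt{\log m}).
\ee
Let $\mathcal E\subset\Pi_{3\nu}$ consist of the polynomials whose frequencies $\mathbf k$ all have an even first coordinate of modulus greater than $\nu$. Its dimension is at least $\nu^Q$, and the sphere $\{f\in\mathcal E:\|f\|=(3\nu)^{-r}\}$ lies in $\KK_r$. The orthogonal projection $\mathcal P$ onto $\mathcal E$ has norm at most $c\log^Q\nu$ on $\X$. Indeed, it is obtained from Fourier partial sums in each variable and an average over a shift of $x_1$ by $\pi$.

For $f$ on this sphere, let $P_f$ be half the difference of the networks selected for $f$ and $-f$. Then $\|f-P_f\|\le e$. By \eqref{expand}, $P_f=\sum_dT_du^{(d)}(f)$, where the maps $u^{(d)}$ are odd and continuous and $\sum_d|u^{(d)}(f)|_0\le2m$. The rigidity property applies to every $d\ge h$, and gives
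$$
\sum_{d\ge h}\big|\theta_d(u^{(d)}(f))\big|_0\le2^{2h+2-h^2}\cdot2m\le2^{h^2+2h+3}<\dim\mathcal E.
$$
It also shows that $\theta_d(u^{(d)}(f))$ vanishes identically for all large $d$. By Lemma~\ref{borsuklemma}, there is an $f$ on the sphere with $\theta_d(u^{(d)}(f))=0$ for all $d\ge h$.

For this $f$, write $P_f=P^0+P'+P''$, where
$$
P^0=\sum_{d<h}T_du^{(d)},\qquad P'=\sum_{d\ge h}T_d'u^{(d)},\qquad P''=\sum_{d\ge h}T_d''u^{(d)}.
$$
Let $\omega$ be the sum of the moduli of the coefficients of $P'$ in the system $\{\varphi_i\}$. The terms of $P''$ are mutually orthogonal, so \eqref{dominate} gives $\omega\le\frac12\|P''\|_{L^2}$. The frequencies $j_{d,l}$, $d\ge h$, are odd and do not occur in $P^0$. So $P''$ is orthogonal to both $f$ and $P^0$, and hence
$$
\|P''\|_{L^2}\le\|f-P^0-P''\|_{L^2}\le e+\omega.
$$
These two inequalities imply that $\omega\le e$. Finally, $\mathcal PP^0=\mathcal PP''=0$, because $T_d'u^{(d)}\in\Pi_\nu$ for $d<h$ and all $j_{d,l}$ are odd. Therefore
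$$
(3\nu)^{-r}=\|f\|\le\|\mathcal P(f-P_f)\|+\|\mathcal PP'\|\le ce\log^Q\nu+\omega\le ce\log^Q\nu.
$$
Together with \eqref{nubound}, this proves the lower bound in \eqref{optrate}.
\qed

\noindent\textsc{Proof of Theorem~\ref{relutheo}.}
Apply Theorem~\ref{rigidtheo} with $d=\lfloor\sqrt{\log_2N}\rfloor$, and let $C$ be the matrix defined by $Cu=(N^{-3}Vu,\,Bu)$. Its entries lie in $[0,1]$. Let $\Delta\le\Lambda_N$ be the largest number of nonzero entries in one of its columns.

We first realize the columns of $C$ as ReLU neurons, using the set system of Kautz and Singleton \cite{KS}. Let $h=\lceil\log_2(k+L)\rceil$, choose a prime $p$ with $\Delta h<p\le2\Delta h$, and put $Q=p^2\le\Lambda_N$. Assign to the rows $i$ of $C$ distinct polynomials of degree less than $h$ over $\FF_p$, with graphs $E_i\subset\FF_p^2$. Two graphs share fewer than $h$ points, so none is covered by $\Delta$ others. Let $\x_i\in\{0,1\}^Q$ be the indicator of $E_i$, and let $\XX$ be the set of these points.

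For a column $w$, let $I=\{i:C_{iw}\ne0\}$. For each $i\in I$, choose a point of $E_i$ that lies in no other $E_j$ with $j\in I$. Let $\y_w$ equal $C_{iw}/\Delta$ at this point, $0$ at the remaining points of $\bigcup_{i\in I}E_i$, and $-1$ outside this union. If $i\in I$, then $\x_i\cdot\y_w=C_{iw}/\Delta$. If $i\notin I$, then $E_i$ has a point outside the union, so $\x_i\cdot\y_w\le0$. Thus $G(\x_i,\y_w)=C_{iw}/\Delta$ in all cases.

Let $\YY$ be the union of the segments $[0,\y_w]$. Each $\y_w$ has least entry $-1$, so distinct segments meet only at the origin. Choose one $w$ for each segment. By homogeneity, a network with $m$ neurons then equals $Cu$, where $|u|_0\le m$ and $u$ is a continuous function of the parameters.

Let $\KK=\{(\xi,0):\xi\in[-1,1]^k\}\subset C(\XX)$. With $u$ from the approximation property, the network with coefficients $\Delta N^3u_w$ equals $(Vu,0)$. Hence $\wor_{N,N^5}(\KK)\le2^{-d^5}\le N^{-\log N}$.

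Now let $m<k2^{d^2-2d-3}$. This covers all $m\le N^2/\Lambda_N$, and it implies that $m\le N^2$ and $2m\le2^{3d^2}$. Given a robust selector with $m$ neurons and worst case error $e$, take half the difference of the networks for $\xi$ and $-\xi$. This gives an odd continuous map $\xi\mapsto u$ on the sphere $|\xi|_\infty=1$, with $|u|_0\le2m$ and $|Cu-(\xi,0)|_\infty\le e$. By the rigidity property, $|\theta(u)|_0<k$. So $\theta(u)=0$ for some $\xi$, by Lemma~\ref{borsuklemma}. The vector $Bu$ has at most $2m\Delta$ nonzero entries, each of modulus at most $e$. For this $\xi$, therefore,
$$
1=|\xi|_\infty\le e+N^{-3}|Vu|_\infty\le e+N^{-3}d^6\cdot2m\Delta e\le2e.
$$
Hence $e\ge1/2$.
\qed

\section{Conclusions}

We have determined the worst case cost of robust parameter selection for general shallow networks: it squares the number of neurons, up to a factor $N^{o(1)}$. Robustness alone therefore never causes the curse of dimensionality. But it can halve the exponent of the rate, for a reason that depends on the kernel and that no width of the target class can detect.

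The results have three limitations. First, the selector in Theorem~\ref{uppertheo} searches a set of exponential size, and we claim neither efficiency nor a useful modulus of continuity for it. Second, our lower bounds need either the dimension or the logarithm of the coefficients to grow like $\Lambda_N$. We do not know the exact exponent when the dimension is fixed and the coefficients and the inverse accuracy are polynomial in $N$. Third, the kernel in Theorem~\ref{lowertheo} and the list of directions in Theorem~\ref{relutheo} are built for the purpose. Our results do not decide whether ReLU networks with unrestricted hidden weights pay a polynomial price on some domain. Theorem~\ref{uppertheo} shows that they pay at most a quadratic one.

\end{document}
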